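# Stuck on a Budget: Traps and the Sharp Initialization Radius of Alternating Minimization for Column Space Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Bayati studied alternating minimization for recovering the column space of a noisy rank $r$ matrix with $N$ rows from $k>r$ entries per column. Under uniform sampling, their analysis needs an initial angle below $\sigma_*$, the least singular value of the true basis on a sampled set of rows. We show that when samples are not split, $\sigma_*$ is the actual threshold. For every instance with $\sigma_*>0$, the radius of guaranteed convergence is at most $\sigma_*$, however many columns arrive. Under their noise assumption, this is tight up to a factor $O(\kappa r\sqrt{\log N})$, where $\kappa$ is the condition number, and up to $1+o(1)$ for Gaussian instances. We also prove that for every matrix, every positive noise level and every budget $r<k<N$, the loss almost surely has spurious valleys that hold the algorithm forever. Finally, their sample splitting algorithm has a nonvanishing bias, so its convergence theorem for noisy active sampling is false as stated.

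## 1 Introduction

A clinic that orders a few tests per patient, or a survey that asks a few questions per respondent, builds a matrix with a fixed set of rows and a growing set of sparsely observed columns. Kim and Bayati [KB] proposed to learn its column space by alternating minimization, using as few as $r+1$ entries per column.

Their analysis of uniform sampling involves the quantity
$$\sigma_*=\sigma_*(U;k)=\min_{|S|=k}\sigma_r(U_S),$$
where $U$ is an orthonormal basis of the column space and $U_S$ consists of its rows in $S$. (They evaluate it at the part of the budget used to fit each column.) The initial error must be a small fraction of $\sigma_*$. This is a severe demand, because $\sigma_*\le2\pi(k/N)^{3/2}$ for every $U$ when $r\ge2$ and $k\le N/2$ (Lemma B.5).

The authors expect that the worst sets $S$ do not matter in practice, and that a mild initialization is enough. Their experiments also drop the sample splitting used in their proofs. Can the theory be improved accordingly? With unlimited columns, does alternating minimization converge from every reasonable starting point?

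We show that it does not, and we determine the best possible initialization requirement instance by instance. Theorems 4.1 and 4.2 locate the radius of convergence at $\sigma_*$. Theorem 4.3 shows that global convergence fails for every matrix, even if only one entry per column is missing. Theorem 4.5 shows that the sample splitting of [KB] leaves a bias under noise.

### 1.1 Related Works

Two lines of work are relevant: convergence proofs for alternating minimization, and studies of the loss landscape.

The analyses in [JNS, H], on which [KB] builds, use fresh samples in every step. Sun and Luo [SL] reuse samples but add a regularizer. The survey [CLC] notes the lack of a clean analysis of the plain iteration. For positive rank one matrices and positive starting points, Gamarnik and Misra [GM] prove convergence by an averaging argument, and Liu and Olshevsky [LO] study the rate. We use that argument in Theorem 4.4. None of these works gives an upper bound on the radius of convergence.

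As for landscapes, matrix completion has no spurious local minima given enough samples and a penalty on large rows [GLM, GJZ]. Counterexamples are known for specially designed matrices and sampling patterns [CG, YZLS]. The closest work to ours is that of Dai, Milenkovic and Kerman [DMK]. They exhibit a barrier to descent in a $3\times3$ rank one example, and observe numerically that descent is drawn toward discontinuities of the loss. The mechanism behind our traps is theirs. Our contribution is to prove that traps occur for every matrix, in every rank, under uniform sampling. Our notion of a trap adapts the spurious valleys of [VBB].

### 1.2 Organization

Section 2 gives notation and assumptions, and Section 3 describes the algorithms. Section 4 states the results, Section 5 explains the ideas of the proofs, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Background

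**Notation.** A subscript $S\subset[N]$ restricts a vector, matrix or subspace to the rows in $S$. Such objects are padded with zeros when summed over $S$. We write $X^\dagger$ for the pseudoinverse and $P_X$ for the projector onto $\operatorname{col}X$. The projector in $\mathbb R^S$ onto $(\operatorname{col}X_S)^\perp$ is $Q_S=Q_S(X)$. The error is
$$\sin\theta(X,U)=\|(I-P_X)U\|,$$
which is at most $\|U-XK\|$ for every $r\times r$ matrix $K$. Averages over all $k$-subsets, and over those containing $i$, are written $\mathbb E_S$ and $\mathbb E_{S\ni i}$. We put $p=k/N$ and $p_j=\binom kj/\binom Nj$.

### 2.1 Assumptions

**Assumption 2.1 (Low rank plus noise).** The columns are $y_m=Aw_m+z_m$ for $m=1,\dots,t$, where $A\in\mathbb R^{N\times r}$ has rank $r$. The $w_m$ are i.i.d. and sub-Gaussian with $\mathbb Ew_mw_m^T=I$. The $z_m\sim\mathcal N(0,\sigma_Z^2I)$ are independent of each other and of the $w_m$.

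Our $A$ is the matrix $\mathring X$ of [KB]. Let $U$ be an orthonormal basis of $\operatorname{col}A$, and set $\kappa=\sigma_1(A)/\sigma_r(A)$ and $\Sigma=AA^T+\sigma_Z^2I$.

**Assumption 2.2 (Budget).** Column $m$ is observed on a set $S_m$ of size $k$, where $r<k<N$.

*Uniform sampling* means that the $S_m$ are independent uniform $k$-subsets, independent of the data. Otherwise the rule is arbitrary, and it may be active. The condition $\sigma_*>0$ is the $k$-isomeric condition of [LLY]. We make no incoherence assumption.

## 3 Algorithms

For $W$ with rows $v_1,\dots,v_t\in\mathbb R^r$, define
$$L_t(X,W)=\frac1t\sum_{m\le t}\|(y_m-Xv_m)_{S_m}\|^2,\qquad F_t(X)=\min_WL_t(X,W).$$
The population loss is $F(X)=\mathbb E_S\|Q_SA_S\|_F^2$.

**Algorithm 1 (AltMin).** Starting from $X_0\in\mathbb R^{N\times r}$, repeat
$$W_j\in\arg\min_WL_t(X_j,W),\qquad X_{j+1}\in\arg\min_XL_t(X,W_j).$$

An iteration is *regular* if both minimizers are unique. Regular iterations commute with a change of basis $X\mapsto XK$, so orthonormalizing between steps does not affect the column spaces. The experiments of [KB] use an online version of Algorithm 1 with a ridge penalty.

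**Algorithm 2 (One active round with sample splitting [KB]).** Given an orthonormal $X$, take $LM$ fresh columns, where $L=C^{\rm med}\lceil\log M\rceil$.

1. Let $S^{(1)}$ maximize $\sigma_r(X_S)$ over $|S|=k^{(1)}$. Fit the weights of every column on $S^{(1)}$.
2. Orthonormalize the weight matrix by SmoothQR. This adds a perturbation only if the coherence exceeds $C_{\rm inc}\log M$.
3. For each column, read an independent uniform $k^{(2)}$-subset of $[N]$. On each of $L$ blocks of $M$ columns, regress these entries on the weights, row by row.
4. Return an orthonormal basis for the entrywise median of the $L$ estimates.

## 4 Theoretical Results

**Initialization radius.** Under uniform sampling, call $\rho\in[0,1)$ *admissible* if the following holds. For every $\epsilon>0$ there is an $s$ such that, almost surely for all large $t$, Algorithm 1 gives $\sin\theta(X_s,U)\le\epsilon$ from every start with $\sin\theta(X_0,U)\le\rho$. Let $\rho^*$ be the supremum of the admissible values. A convergence theorem with any iteration bound, however large, can tolerate an initial error of at most $\rho^*$.

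**Traps.** A *trap* for $F_t$ is an open set $\mathcal O\subset\mathbb R^{N\times r}$ with $\inf_{\mathcal O}F_t<\inf_{\partial\mathcal O}F_t$. It *captures* the points $X\in\mathcal O$ with $F_t(X)<\inf_{\partial\mathcal O}F_t$. These points form a nonempty open set, and Algorithm 1 started at one of them never leaves $\mathcal O$ (Lemma B.1). Traps for $F$ are defined in the same way.

### 4.1 The Initialization Radius

**Theorem 4.1 (Stalling, for any sampling rule).** Let $\sigma_Z>0$. Almost surely, the following holds whenever each row is observed in at least $r$ columns. For every observed set $B=S_m$, every $s$ and every $\epsilon>0$, there is a nonempty open set of starts for Algorithm 1 with
$$\sin\theta(X_0,U)<\sigma_r(U_B)+\epsilon,\qquad \sin\theta(X_j,U)>\sigma_r(U_B)-\epsilon\quad(0\le j\le s).$$
In particular, $\rho^*\le\sigma_*$ whenever $\sigma_*>0$.

Under uniform sampling, for each $A$ and all but countably many $\sigma_Z$, the open set can be chosen independently of the data. It then works almost surely for all large $t$.

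A single badly conditioned set therefore limits the radius, however rarely it is sampled. The next theorem shows that the limit is nearly attained. Its noise condition is weaker than [KB, Assumption 4.5].

**Theorem 4.2 (Convergence inside the radius).** Suppose that sampling is uniform, $\sigma_*>0$ and $0<\sigma_Z\le\sigma_r(A)\sigma_*$.

(a) There is an absolute constant $c>0$ such that, for every $A$,
$$\frac{c\,\sigma_*}{\kappa r\sqrt{\log N}}\le\rho^*\le\sigma_*.$$

(b) Fix $r<k$ and let $A$ have i.i.d. standard Gaussian entries. With probability tending to one as $N\to\infty$, for all $\sigma_Z$ as above,
$$(1-N^{-1/3})\,\sigma_*\le\rho^*\le\sigma_*.$$

### 4.2 Traps

Call row $i$ *covered* if both of the following hold.

- Each set of $r+1$ other rows is contained in at least $rN$ of the sets $S_m$ that omit $i$.
- Each set of $r$ other rows is contained in at least $rN$ of the sets $S_m$ that contain $i$.

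Under uniform sampling, a given column contributes to any one of these counts with probability at least $(1-p)p_{r+1}$. By Chernoff and union bounds, all rows are covered with probability at least $1-e^{-N}$ once
$$t\ge \frac{CrN}{(1-p)p_{r+1}}.$$
For fixed $r$ this is polynomial in $N$. If $p$ is also fixed, it is $O(N)$.

**Theorem 4.3 (Every matrix has traps).** Let $\sigma_Z>0$, and let $A$ and the sampling rule be arbitrary. Almost surely, for every covered row $i$ and every $\epsilon>0$, the loss $F_t$ has a trap $\mathcal O$ with the following properties.

(a) Every $X\in\mathcal O$ has $\operatorname{dist}(e_i,\operatorname{col}X)\le\epsilon$, and hence
$$\sin\theta(X,U)\ge\sqrt{1-\|U^Te_i\|^2}-\epsilon.$$

(b) The trap is spurious: $\inf_{\mathcal O}F_t>\inf F_t$.

(c) For all small $\lambda>0$, the function $L_t+\lambda(\|X\|_F^2+\|W\|_F^2)$ has a local minimum with $X\in\mathcal O$ that is not global.

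The average of $\|U^Te_i\|^2$ over the rows is $r/N$. So when $r\ll N$, most of these traps have error close to the maximum value of one.

In rank one the traps are explicit. There are exponentially many when $k\le N/2$, and the nearest lies at the threshold.

**Theorem 4.4 (Rank one).** Let $A=u$ be a unit vector with no zero entry, and let sampling be uniform.

(a) For every $B\subset[N]$ with $k\le|B|<N$ and every $\epsilon>0$, the loss $F$ has a trap whose points are within angle $\epsilon$ of the line through $u_{B^c}$. That line has error $\|u_B\|$. For any $\sigma_Z\ge0$, each captured start is almost surely captured for $F_t$ for all large $t$.

(b) If $\sigma_Z=0$, then $\rho^*=\sigma_*$.

### 4.3 Sample Splitting

**Theorem 4.5 (Bias of the split algorithm).** Let $\sigma_Z>0$, $k^{(1)}\ge r$ and $k^{(2)}\ge1$. Let $C_{\rm inc}$ be large enough in terms of the model. As $M\to\infty$, uniformly over the input, the output $\hat X$ of Algorithm 2 satisfies
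$$\sin\theta(\hat X,U)\ge\frac{\sigma_Z^2}{\sigma_1(A)^2+\sigma_Z^2}\sqrt{1-\max_{|S|=k^{(1)}}\sigma_r(U_S)^2}-o_P(1).$$

The first term on the right is positive unless $U$ is supported on $k^{(1)}$ rows. This contradicts [KB, Theorem 4.3] (active sampling, large $\sigma_Z/\epsilon$), which promises arbitrarily small error at a fixed noise level after a final round of this form.

For an instance meeting all their hypotheses, take $r=k^{(1)}=1$, a constant vector $\mathring X$, random weights $\pm0.8$ and small $\sigma_Z$. Their incoherence assumption then holds for every large $C_{\rm inc}$. The gap in their proof is in Lemma C.3, which treats the noise as independent of the fitted weights. The two samples in a column can overlap, and they then share a noise entry.

## 5 Ideas of the Proof

The number $\sigma_*$ is the distance from $U$ to the nearest subspace that loses rank on some $k$-set $B$. Near such a subspace, the columns observed on $B$ receive huge weights, which pin the rows of $B$ in place. A change of variables extends the algorithm continuously to the rank deficient subspaces and shows that it preserves them. Nearby starts therefore stall.

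Well inside the radius, all fitted weights are close to the true ones. Each step then reduces the distance to $A$, but in a norm that changes from step to step. We control that change by bounding the length of the whole trajectory.

For the traps, we minimize the loss over limits of subspaces that approach $e_i$. A minimizer can be approached from two opposite sides, and the loss has opposite slopes on them. The minimizer does not depend on the data in row $i$, while the slope is a nonzero linear function of those data. So the slope is almost surely nonzero, and one of the two sides is a trap.

## 6 Conclusion

Without sample splitting, no guarantee for alternating minimization can extend beyond the radius $\sigma_*(U;k)$, and no budget below $N$ gives global convergence. With the splitting of [KB], noise leaves a bias.

These are limits of the algorithms, not of all estimators. The radius and trap results concern the worst start, and we do not claim that a spectral or random start is likely to be bad. For $r\ge2$ we prove arbitrarily long stalls at distance $\sigma_*$, but permanent failure only in the traps of Theorem 4.3, whose size we do not bound. Whether the factor $\kappa r\sqrt{\log N}$ in Theorem 4.2(a) can be reduced is open.

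## A Main Proofs

The supporting lemmas are in Appendix B. When $\sigma_Z>0$ the full data matrix has a density, and for each $t$ there are finitely many sampling patterns. To prove an almost sure statement for arbitrary sampling rules, it is therefore enough to fix the pattern and exclude a Lebesgue null set of data.

### A.1 Proof of Theorem 4.1

**A change of variables.** Choose a unit vector $\omega$ with $\|U_B\omega\|=\sigma_r(U_B)$, and put $D_\eta=I-(1-\eta)\omega\omega^T$. For $G\in\mathbb R^{N\times r}$, let $X(G,\eta)$ equal $G_BD_\eta$ on the rows of $B$ and $G$ elsewhere.

Consider alternating minimization in $(G,W)$ for a modified loss. In this loss, column $m$ is fitted by $G_Bv_m$ if $S_m=B$, and by $X(G,\eta)_{S_m}v_m$ otherwise. For $\eta\ne0$, it differs from $L_t$ by an invertible linear change of variables in each block. The matrices $X(G_j,\eta)$ are then the iterates of Algorithm 1. The modified iteration also makes sense at $\eta=0$.

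**Regularity at $\eta=0$.** Choose $G$ and the $v_m$ generically, and take the data that they fit exactly. We check that every least squares problem has a design of rank $r$.

- A column with $S_m=B$ has design $G_B$.
- Any other column has at least one generic design row, since $S_m\setminus B\ne\emptyset$. Its remaining rows are generic in $\mathbb R^r$ or in $\omega^\perp$.
- A row outside $B$ has at least $r$ generic regressors $v_m$.
- A row in $B$ has at least $r$ regressors. At least one is a generic $v_m$, and the others are generic in $\mathbb R^r$ or in $\omega^\perp$.

So this choice is a regular fixed point.

Regular iterations are rational maps. The pairs (data, $G_0$) for which the first $s+1$ iterations at $\eta=0$ are regular thus form a Zariski open set, and we have shown that it is nonempty. By Fubini's theorem, for almost all data such $G_0$ are dense.

**The stall.** Take such a $G_0$ close to $U$. Since $\|U-X(U,0)\|=\sigma_r(U_B)$, the start $X(G_0,0)$ has error less than $\sigma_r(U_B)+\epsilon$.

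For $j\le s$, the matrix $X_j=X(G_j,0)$ has rank $r$, by regularity of a column with $S_m\ne B$. It also satisfies $(X_j)_B\,\omega=0$. Hence $(P_{X_j}U)_B$ has rank less than $r$, and
$$\sin\theta(X_j,U)\ge\|U_B-(P_{X_j}U)_B\|\ge\sigma_r(U_B).$$
Near this point, the first $s$ iterates are continuous in $(G_0,\eta)$. Fixing a small $\eta\ne0$ gives the required open set. Under uniform sampling, the set attaining $\sigma_*$ is eventually observed, so $\rho^*\le\sigma_*$.

**Independence of the data.** Apply the same argument to the population iteration of Lemma B.2. Its second moments are proportional to $I+\tau A_SA_S^T$, where $\tau=\sigma_Z^{-2}$.

At $\tau=0$ and $\eta=0$, a generic $G$ is a regular fixed point. Indeed, the fitted weights have positive definite second moments, and they are uncorrelated with the residuals. So for each $B$ and $s$, regular starts are dense for all but finitely many $\tau$. Continuity in the second moments transfers the resulting open set to all large $t$. ∎

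### A.2 Proof of Theorem 4.2

The upper bounds come from Theorem 4.1. By Lemma B.2, it remains to show that the population iteration is regular and converges uniformly. We use the notation of Lemma B.3, and put $a=\sigma_r(A)\sigma_*$ and $E=A-X$.

**Part (a).** Here $C$ denotes absolute constants. On the ball $\|E\|_F\le a/10$,
$$\|X_S^\dagger\|\le\frac{10}{9a},\qquad \|W_S-I\|=\|X_S^\dagger E_S\|\le\frac19,\qquad \tfrac12I\preceq H_i\preceq3I.$$
The derivative of $X_S\mapsto X_S^\dagger$ has norm at most $2\|X_S^\dagger\|^2$. Hence $W_S$, $\sigma_ZX_S^\dagger$ and $H_i$ are $(C/a)$-Lipschitz on the ball. For $X,X'$ in the ball,
$$H_i(X')\preceq(1+C\|X'-X\|_F/a)\,H_i(X).\tag{1}$$

Since $Q_SE_S=R_S$, we have
$$\langle E,\Gamma\rangle=p^{-1}\mathbb E_S\operatorname{tr}(R_S^TR_SW_S^T)\ge\tfrac89f.$$
Lemma B.3 gives $\|\Delta\|_H^2\le f$. Therefore
$$\|E-\Delta\|_H^2=\|E\|_H^2-2\langle E,\Gamma\rangle+\|\Delta\|_H^2\le\|E\|_H^2-\tfrac79f.\tag{2}$$

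Change basis so that $X_0=P_{X_0}A$. Put $e=\|A-X_0\|_F$ and $\ell_n=\sum_{j<n}\|\Delta_j\|_F$. Suppose that $e+\ell_n\le a/10$. Then $X_0,\dots,X_n$ lie in the ball, and the product of the factors in (1) along the path is at most $\exp(C/10)$. Telescoping (2) gives
$$\sum_{j\le n}f_j\le Ce^2.\tag{3}$$
Lemma B.3 and summation by parts now yield
$$\sum_{j\le n}(j+1)\|\Delta_j\|_F^2\le2\sum_{j\le n}(j+1)(f_j-f_{j+1})\le2\sum_{j\le n}f_j\le Ce^2.$$
By Cauchy–Schwarz, $\ell_{n+1}\le Ce\sqrt{\log(n+2)}$. (Path length bounds of this type for quadratic functions appear in [GBR].)

Let $T=\lceil C'N^{r+1}\rceil$ for a large constant $C'$, and suppose that $e\le c'a/\sqrt{r\log N}$ for a small constant $c'$. By induction, $e+\ell_n\le a/10$ for all $n\le T$. The sequence $f_j$ is nonincreasing, so (3) and Lemma B.4 give
$$\|(I-P_{X_T})A\|_F^2\le N^{r+1}f_T\le CN^{r+1}e^2/T\le e^2/4.$$
Changing basis and repeating halves $e$ every $T$ iterations. Finally,
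$$\sigma_r(A)\sin\theta(X_0,U)\le e\le\sqrt r\,\sigma_1(A)\sin\theta(X_0,U),$$
which proves (a).

**Part (b).** Constants may now depend on $r$ and $k$. Define
$$\beta^2=\max_i\mathbb E_{S\ni i}\frac{\sigma_*^2}{\sigma_r(U_S)^2}.$$
Standard Gaussian estimates show that, with probability tending to one,
$$\kappa\le2,\qquad\|A\|\le2\sqrt N,\qquad\max_i\|U^Te_i\|^2\le\frac{C\log N}N,\qquad\sigma_*\le\frac{\log N}{N^{3/2}}.$$
The last bound follows from Lemma B.5 when $r\ge2$. When $r=1$, it holds because $A$ has $k$ entries smaller than $\sqrt{\log N}/N$ in absolute value.

On this event, dropping row $i$ from $S$ gives
$$\beta^2\le2\,\mathbb E_{|T|=k-1}\min\Big\{1,\frac{2\log N}{N\sigma_r(A_T)}\Big\}.$$
Since $k-1\ge r$, we have $\Pr(\sigma_r(A_T)\le x)\le Cx$. The right side therefore has mean $O(N^{-1}\log^2N)$. By Markov's inequality, we may assume $\beta\le N^{-2/5}$.

Let $\epsilon=N^{-1/3}$. Suppose that $\sin\theta(X,U)\le(1-\epsilon)\sigma_*$, and change basis so that $X=P_XA$. Then
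$$\sigma_r(X_S)\ge\epsilon\,\sigma_r(A)\sigma_r(U_S).$$
Both $\|W_S-I\|$ and $\sigma_Z\|X_S^\dagger\|$ are thus at most $\kappa\sigma_*/(\epsilon\,\sigma_r(U_S))$. With $b=\kappa\beta/\epsilon=O(N^{-1/15})$, this gives $\|H_i-I\|\le Cb$.

Put $\mathcal L=p^{-1}\mathbb E_SQ_S$. Then $0\preceq\mathcal L\preceq I$ and $\mathcal LX=0$. Cauchy–Schwarz in each row gives
$$\|\Gamma-\mathcal LE\|_F\le b\sqrt f\le b\|E\|_F,$$
and hence $\|\Delta-\mathcal LE\|_F\le Cb\|E\|_F$.

We also have $\|P_Xe_i\|^2\le(\|P_Ue_i\|+\sigma_*)^2\le C\log N/N$. So Lemma B.4 applies with $d=(C\log N/N)^r$. It shows that $\mathcal L\succeq c(\log N)^{-r}I$ on $(\operatorname{col}X)^\perp$.

Write $A=UK$, so that $EK^{-1}=(I-P_X)U$. Then
$$\sin\theta(X+\Delta,U)\le\|(E-\Delta)K^{-1}\|\le\big(1-c(\log N)^{-r}+Cb\big)\sin\theta(X,U).$$
For large $N$ this is a uniform contraction. ∎

### A.3 Proof of Theorem 4.3

Let $J=\{m:i\in S_m\}$ and $T_m=S_m\setminus\{i\}$. Put $\bar y_m=(y_m)_{T_m}$, so that $\bar y=(\bar y_m)_m$ collects the data outside row $i$.

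**Step 1: Coordinates.** A *flag* is a pair $(V',v)$, where $V'\subset\mathbb R^{[N]\setminus\{i\}}$ is a subspace of dimension $r-1$ and $v\perp V'$ is a unit vector in the same coordinate space. Flags form a compact space. Put $V=V'+\mathbb Rv$ and
$$\mathcal E(V',v)=\prod_{m\in J}V'_{T_m}\times\prod_{m\notin J}V_{T_m}.$$

Suppose that row $i$ of $X$ is nonzero and the other rows have rank $r$. Then
$$\operatorname{col}X=V'\oplus\mathbb R(e_i+\delta v)$$
for a unique flag and a unique $\delta>0$, both continuous in $X$. Let $f$ be the projection of $\bar y$ onto $\mathcal E(V',v)$.

A column $m\notin J$ has loss $\|\bar y_m-f_m\|^2$. For $m\in J$, let $b_m$ be the component of $v_{T_m}$ orthogonal to $V'_{T_m}$. The loss of that column is
$$\|\bar y_m-f_m\|^2+y_{im}^2-\frac{(y_{im}+\delta\langle b_m,\bar y_m\rangle)^2}{1+\delta^2\|b_m\|^2}.$$
Since $\|b_m\|\le1$, we obtain, uniformly over flags,
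$$tF_t(X)=\|\bar y-f\|^2+\delta\,\Psi(v,f)+O(\delta^2),\tag{4}$$
where
$$\Psi(v,f)=-2\sum_{m\in J}y_{im}\langle v_{T_m},\bar y_m-f_m\rangle.$$

**Step 2: Two generic properties.** Let $\mathcal Z$ be the closure of $\{(V',v,f):f\in\mathcal E(V',v)\}$. Its projection $\mathcal F$ onto the last coordinate is closed, because flags form a compact space. The following hold for almost every $\bar y$.

(G1) *The vector $\bar y$ has a unique nearest point $f^*$ in $\mathcal F$.*

This is true wherever the distance to $\mathcal F$ is differentiable, which is almost everywhere by Rademacher's theorem.

(G2) *Let $V\subset\mathbb R^{[N]\setminus\{i\}}$ be any subspace of dimension $1\le d\le r$. Take any $rN$ columns for which restriction to $T_m$ is injective on $V$. Then their least squares fits $\arg\min_{x\in V}\|\bar y_m-x_{T_m}\|$ span $V$.*

To see this, fix the columns. For a given $V$ and a given hyperplane in $V$, requiring all the fits to lie in the hyperplane imposes $rN$ independent linear equations on $\bar y$. These pairs form a family of dimension $d(N-1-d)+d-1<rN$. The dimension of a semialgebraic family is at most that of its base plus that of its largest fiber, and projection does not increase dimension [BCR]. So the exceptional $\bar y$ form a null set.

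**Step 3: There are finitely many optimal flags.** Let $\mathcal M$ be the set of flags with $(V',v,f^*)\in\mathcal Z$. It is nonempty and invariant under $v\mapsto-v$.

Take a flag in $\mathcal M$, and a column $m\notin J$ for which restriction to $T_m$ is injective on $V$. Then $f_m^*$ is the projection of $\bar y_m$ onto $V_{T_m}$. Indeed, along a sequence approaching $(V',v,f^*)$, we may replace $f_m$ by the corresponding projection. This does not increase the distance to $\bar y$. The projections converge by injectivity, and (G1) identifies the limit. The same statement holds for $m\in J$, with $V'$ in place of $V$.

Choose a set $I$ of $r$ rows on which $V$ restricts bijectively. For each $j\notin I\cup\{i\}$, covering and (G2) give
$$V_{I\cup\{j\}}=\operatorname{span}\{(f_m^*)_{I\cup\{j\}}:m\notin J,\ S_m\supset I\cup\{j\}\}.\tag{5}$$
Thus $f^*$ and $I$ determine $V$. For $r\ge2$, the second covering condition shows in the same way that $f^*$ and a set of $r-1$ rows determine $V'$. For $r=1$ we have $V'=0$. So $\mathcal M$ is finite.

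**Step 4: The slope is nonzero.** Keep this flag, and consider the columns $m\in J$ with $S_m\supset I$. There are at least $rN$ of them, and their residuals $\bar y_m-f_m^*$ are orthogonal to $V'_{T_m}$. If all these residuals were also orthogonal to $v_{T_m}$, the least squares fits in $V$ would all lie in $V'$. This would contradict (G2).

Hence $\Psi(v,f^*)$ is a nonzero linear form in $(y_{im})_{m\in J}$. The finite set $\mathcal M$ depends only on $\bar y$. By Fubini's theorem, $\Psi(v,f^*)\neq0$ on all of $\mathcal M$ for almost all data. After changing the sign of $v$ if necessary, fix $(V'_*,v_*)\in\mathcal M$ with $\Psi(v_*,f^*)>0$, together with its set $I$.

**Step 5: The trap.** Put $c_*=\|\bar y-f^*\|^2$. Let $\mathcal N$ be a closed ball of flags centered at $(V'_*,v_*)$ and containing no other point of $\mathcal M$. By compactness, (G1) and (5), there are $\gamma,\psi>0$ such that every $(V',v,f)\in\mathcal Z$ with $\|\bar y-f\|^2\le c_*+2\gamma$ satisfies:

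1. the vectors $(f_m)_I$ with $m\notin J$ and $S_m\supset I$ span $\mathbb R^I$;
2. if its flag is in $\mathcal N$, then the flag is interior to $\mathcal N$ and $\Psi(v,f)\ge2\psi$.

Take $\delta_0<\min(\epsilon,1)$ small. By (4), for flags in $\mathcal N$ and $0<\delta\le\delta_0$,
$$tF_t(X)\ge\begin{cases}c_*+\psi\delta&\text{if }\|\bar y-f\|^2\le c_*+2\gamma,\\ c_*+\gamma&\text{otherwise.}\end{cases}\tag{6}$$
Let $\mathcal O$ consist of the $X$ whose flag is interior to $\mathcal N$ and for which $0<\delta<\delta_0$. By (4), (6) and the definition of $\mathcal Z$, we have $\inf_{\mathcal O}tF_t=c_*$.

Now let $X\in\partial\mathcal O$. Suppose first that its rows other than $i$ have rank $r$. Then $\operatorname{dist}(e_i,\operatorname{col}X)\le\delta_0<1$, so the coordinates of Step 1 are defined at $X$. Either $\delta=\delta_0$ or the flag lies on $\partial\mathcal N$. In both cases (6) gives $tF_t(X)\ge c_*+\min(\psi\delta_0,\gamma)$.

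Suppose instead that those rows have rank less than $r$. Then any fitted values outside row $i$ are restrictions of vectors in a single $(r-1)$-dimensional space. They form a point of $\mathcal F$ that violates condition 1, so $tF_t(X)\ge c_*+2\gamma$. Thus $\mathcal O$ is a trap.

**Step 6: The three properties.** For (a), use $\operatorname{dist}(e_i,\operatorname{col}X)\le\delta$ and $\|P_X-P_U\|=\sin\theta(X,U)$.

For (b), approach $(V'_*,-v_*,f^*)$ with a small fixed $\delta$. By (4), the limiting value of $tF_t$ is at most $c_*-2\psi\delta+O(\delta^2)<c_*$.

For (c), the penalized loss is coercive, so it attains a minimum over $X\in\overline{\mathcal O}$. Compare with a fixed captured point and its optimal weights. For small $\lambda$, this shows that the minimizer is not on $\partial\mathcal O$, so it is a local minimum. Comparison with a fixed point from (b) shows that it is not global. ∎

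### A.4 Proof of Theorem 4.4

**Part (a).** Consider $x$ with $x_{B^c}=\xi$ and $x_B=-\delta\zeta$, where $\|\xi\|=\|u_{B^c}\|$ and $\|\zeta\|=\|u_B\|$. For $S\subset B$, the span of $x_S$ does not depend on $\delta>0$. So $F(x)$ extends to a smooth function $\Phi(\xi,\zeta,\delta)$ near $(u_{B^c},u_B,0)$.

Put $c_*=\mathbb E_S[\|u_{S\cap B}\|^2;\,S\not\subset B]>0$. Then
$$\begin{aligned}\Phi(\xi,\zeta,0)=c_*&+\mathbb E_S[\operatorname{dist}^2(u_{S\setminus B},\mathbb R\xi_{S\setminus B});\,S\not\subset B]\\&+\mathbb E_S[\operatorname{dist}^2(u_S,\mathbb R\zeta_S);\,S\subset B].\end{aligned}$$
Every pair of rows in $B^c$ lies in a set of the first kind, and every pair in $B$ lies in a set of the second kind. Hence $(u_{B^c},u_B)$ is a strict local minimum at $\delta=0$.

At these values of $\xi$ and $\zeta$, a set $S\not\subset B$ contributes
$$\|u_S\|^2-\frac{(\|u_{S\setminus B}\|^2-\delta\|u_{S\cap B}\|^2)^2}{\|u_{S\setminus B}\|^2+\delta^2\|u_{S\cap B}\|^2}.$$
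So $\partial_\delta\Phi=2c_*>0$ at $\delta=0$.

Let $\mathcal O$ consist of the nonzero multiples of the $x$ with $(\xi,\zeta)$ in a small open ball around $(u_{B^c},u_B)$ and $0<\delta<\delta_0$. Choose the ball and $\delta_0$ so that $\partial_\delta\Phi\ge c_*$ throughout. Then $\inf_{\mathcal O}F=c_*$. On the boundary of the ball, and at $\delta=\delta_0$, the loss exceeds $c_*$ by a fixed amount.

The remaining boundary points have $x_B=0$. At these points $F\ge\mathbb E_S\|u_{S\cap B}\|^2>c_*$. Thus $\mathcal O$ is a trap. Its points have no zero entry, so Lemma B.2 transfers it to $F_t$.

**Part (b).** Applying (a) to the $k$ entries of $u$ of smallest magnitude gives $\rho^*\le\sigma_*$.

Conversely, let $\sin\theta(x,u)<\sigma_*$, and scale $x$ so that $x=P_xu$. For every $S$,
$$\langle x_S,u_S\rangle\ge\|u_S\|(\|u_S\|-\|u-x\|)>0.$$
Write $x_i=u_iz_i$ and $W_S=\langle x_S,u_S\rangle/\|x_S\|^2>0$. The population update is
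$$z_i^+=\frac{\mathbb E_{S\ni i}W_S}{\mathbb E_{S\ni i}W_S^2}>0.$$

From here we follow [GM]. For positive $z$, each $1/W_S$ is a weighted average of the $z_j$ with $j\in S$. Each $z_i^+$ is a weighted average of the $1/W_S$ with $S\ni i$. So the $z_i$ stay in a fixed positive interval, and each step applies a stochastic matrix whose entries are bounded below. The $z_i$ therefore converge to a common positive limit.

The loss decreases to zero from each such start. By Dini's theorem, it does so uniformly on compact sets of starts. Lemmas B.4 and B.2 now give $\rho^*\ge\sigma_*$. ∎

### A.5 Proof of Theorem 4.5

Write $S=S^{(1)}$ and $n=LM$. By Cauchy–Binet, $\sigma_r(X_S)\ge\binom Nr^{-1/2}$. Together with $\sigma_Z>0$, this makes all the bounds below uniform in $X$.

Let $g_m$ be the fitted weight $X_S^\dagger(y_m)_S$, multiplied by the inverse square root of its second moment matrix. The $g_m$ are i.i.d. and sub-Gaussian, with $\mathbb Eg_mg_m^T=I$. The orthonormalized weights are $n^{-1/2}Kg_m$, where $K^TK\to I$ in probability. Their coherence is $\max_m\|Kg_m\|^2/r$. With probability tending to one this is at most $C_{\rm inc}\log M$, so SmoothQR adds nothing.

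The second samples are chosen independently of the data. By Chebyshev's inequality, the regression coefficient of row $i$ on $g_m$ in one block is within any fixed distance of $\mathbb E[y_{im}g_m]$, except with probability $O(1/M)$. A union bound covers all $NL$ regressions. The entrywise median is therefore
$$\sqrt n\,\big(\mathbb E[y_mg_m^T]K^{-1}+o_P(1)\big).$$
The matrix $\mathbb E[y_mg_m^T]$ equals $\Sigma X_S$ times a matrix that is uniformly bounded and invertible, where $X_S$ is padded with zeros. So the output is within angle $o_P(1)$ of $\operatorname{col}(\Sigma X_S)$.

The space $\operatorname{col}X_S$ has dimension $r$ and is supported on $S$. It therefore contains a unit vector $v$ with $\|U^Tv\|\le\sigma_r(U_S)$. For this vector,
$$\|(I-P_U)\Sigma v\|=\sigma_Z^2\|(I-P_U)v\|\ge\sigma_Z^2\sqrt{1-\sigma_r(U_S)^2},$$
while $\|\Sigma v\|\le\sigma_1(A)^2+\sigma_Z^2$. ∎

## B Helpful Lemmas

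**Lemma B.1.** The points captured by a trap for $F_t$ form a nonempty open set. From any of them, Algorithm 1 stays in the trap, however ties are broken.

*Proof.* The function $F_t$ is an infimum of continuous functions, so its strict sublevel sets are open. By convexity, every $X$ on the segment $[X_j,X_{j+1}]$ satisfies
$$F_t(X)\le L_t(X,W_j)\le F_t(X_j).$$
The segment therefore misses $\partial\mathcal O$. ∎

Let $C_{t,S}=t^{-1}\sum_{m:S_m=S}(y_m)_S(y_m)_S^T$. A regular iteration is a rational function of $X$ and these matrices. The *population iteration* replaces $C_{t,S}$ by $\binom Nk^{-1}\Sigma_{SS}$.

**Lemma B.2.** Under uniform sampling, the following hold almost surely.

1. If the first $s$ population iterations are regular on a compact set of starts, the empirical iterates converge to them uniformly on that set as $t\to\infty$.
2. If a trap for $F$ captures $X$, and every $X_S$ has rank $r$, then it captures $X$ for $F_t$ for all large $t$.

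*Proof.* By the strong law, $C_{t,S}\to\binom Nk^{-1}\Sigma_{SS}$. The first claim follows by continuity. For the second, uniformly in $X$,
$$F_t(X)=\sum_S\operatorname{tr}(Q_SC_{t,S})=F(X)+\sigma_Z^2\,\mathbb E_S(k-\operatorname{rank}X_S)+o(1).$$
The middle term is smallest when every $X_S$ has rank $r$. ∎

**Lemma B.3 (One population step).** Suppose that every $X_S$ has rank $r$. Put $W_S=X_S^\dagger A_S$, $R_S=Q_SA_S$, $f=F/p$, and
$$\Gamma=p^{-1}\mathbb E_S[R_SW_S^T],\qquad H_i=\mathbb E_{S\ni i}\big[W_SW_S^T+\sigma_Z^2(X_S^TX_S)^{-1}\big].$$
If all $H_i\succ0$, the next population iterate is $X+\Delta$, whose increment has rows $\Delta_i=H_i^{-1}\Gamma_i$. Moreover,
$$\|\Delta\|_H^2:=\sum_i\Delta_i^TH_i\Delta_i\le f(X)-f(X+\Delta).$$

*Proof.* Fix the weights $X_S^\dagger y_S$. Since $Q_S(X_S^\dagger)^T=0$, the expected loss at $X+D$ is
$$F(X)+\sigma_Z^2(k-r)-2p\langle\Gamma,D\rangle+p\|D\|_H^2.$$
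This is minimized at $D=\Delta$. The minimum is at least the loss after refitting the weights, which is at least $F(X+\Delta)+\sigma_Z^2(k-r)$. ∎

**Lemma B.4.** Let $X$ be orthonormal, with $\det(X_S^TX_S)\le d$ for all $k$-sets $S$. Then, for every $y\in\mathbb R^N$,
$$\mathbb E_S\|Q_Sy_S\|^2\ge\frac{p_{r+1}}d\,\|(I-P_X)y\|^2.$$
One may always take $d=1$, and $p_{r+1}\ge N^{-r-1}$.

*Proof.* We use the identity behind volume sampling [DRVW]. The Gram determinant of $[X,y]_S$ is $\det(X_S^TX_S)\|Q_Sy_S\|^2$. By Cauchy–Binet, its average over $S$ is $p_{r+1}$ times the Gram determinant of $[X,y]$. The latter equals $\|(I-P_X)y\|^2$. ∎

**Lemma B.5.** If $r\ge2$ and $k\le N/2$, then $\sigma_*\le2\pi(k/N)^{3/2}$.

*Proof.* View the rows of the first two columns of $U$ as vectors in the plane. At least $N/2$ of them have length at most $2/\sqrt N$. Order these cyclically by direction modulo $\pi$, assigning any direction to a zero vector. Some $k$ consecutive vectors lie in an arc of length at most $2\pi k/N$. A unit vector normal to the bisector of that arc has inner product at most $2\pi kN^{-3/2}$ in absolute value with each of them. Summing squares over these $k$ rows gives the bound. ∎
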